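# A Variance Floor for the Mixture Based Cross Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross entropy algorithm CE2-ND of Joseph and Bhatnagar samples from a mixture of its current Gaussian model and its initial one, with a constant mixing weight. Its global convergence theorem assumes that a Lyapunov function exists. We show that this assumption cannot be removed, even for an objective with a single critical point. On the polynomial $-(y-x^2)^2-x^{12}$, the covariance almost surely stays bounded away from zero, for every choice of the tuning parameters and every non-increasing Robbins–Monro step sequence in $(0,1)$. The best sample then improves with the same exponent as under pure random search. Both conclusions hold for $-(y-|x|^2)^2-|x|^p$ on $\mathbb R^m$ whenever $p>2m+6$. For the exact-expectation recursion in the plane, with a zero-mean start and suitable parameters, the threshold and the size of the floor are sharp. That recursion converges if $4<p\le10$. If $p>10$, it converges only when the mixture is switched off.

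## 1 Introduction

A common safeguard in randomized optimization is to draw a fixed fraction of the samples from a fixed distribution of full support. Every region is then visited infinitely often, apparently at the cost of a few wasted evaluations. When these samples are also used to fit the search distribution, the cost can be much higher. We show that on a thin curved ridge they can prevent the search distribution from ever concentrating.

## 2 Problem Statement and Background

We seek the maximizer $z^*$ of a function $\mathcal H:\mathbb R^m\to\mathbb R$ from its values. The Gaussian cross entropy (CE) method [1] repeatedly refits a model $\theta=(\mu,\Sigma)$ to the best fraction $\rho$ of its samples. Its target is the degenerate model $\theta^*=(z^*,0)$.

Two kinds of failure are well known. The method can settle at a local optimum [2, 3], and maximum likelihood refitting can collapse the variance on a slope [4]. Joseph and Bhatnagar [5] proposed CE2-ND to obtain global convergence. It is an incremental algorithm which weights samples by $e^{r\mathcal H}$ and draws a fraction $\lambda$ of them from the initial model $\theta_0=(\mu_0,qI)$. Theorem 1 of [5] states that $\theta_t\to\theta^*$ and $\mathcal H(\mu_t)\to\mathcal H(z^*)$ almost surely, for all large $q$ and $r$. Apart from conditions on the learning rates, it assumes a bounded $C^2$ objective with a unique maximizer, bounded iterates, and a strict Lyapunov function for the mean dynamics. The last hypothesis is not verified there for any class of objectives. We ask whether it can be dropped.

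The same mixture appears in model reference adaptive search [2] and in the method of Dragomir, Portier and Priser [6]. Both have global guarantees, but both divide the weights by the sampling density and sharpen them over time. Kimura and Akimoto [7] prove that the covariance tends to zero for a related exact-expectation recursion without a mixture, on strongly convex quadratics.

The closest antecedent of our mechanism is Hansen's report [8]. It observes that externally supplied points can make CMA-ES fail unless their Mahalanobis length is clipped. The poor fit of Gaussians to curved valleys is also familiar empirically [9]. We know of no earlier theorem showing that an exploration mixture prevents convergence for all parameter values.

## 3 Our Contributions

We consider objectives comparable to $-G_p$, where

$$G_p(x,y)=(y-|x|^2)^2+|x|^p,\qquad (x,y)\in\mathbb R^{m-1}\times\mathbb R,\quad m\ge2 .$$

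1. For $p>2m+6$ and any constant $\lambda\in(0,1)$, CE2-ND converges to $\theta^*$ with probability zero (Theorem 1). We analyze the stochastic algorithm itself, for all $\rho,r,q,\mu_0$ and all step sizes allowed by Assumption 1. The objectives include polynomials and bounded analytic functions with one critical point.
2. On $-G_p$ with $p>2m+6$, the best sample has the error exponent of pure random search (Corollary 1). If $\mu_0=z^*$ and the model steps have infinite sum, the mean also fails to converge to $z^*$ (Proposition 2).
3. For the exact-expectation recursion in the plane, the threshold $p=10$ and the exponent of the floor are optimal (Theorem 2 and Corollary 2). Here we assume $p>4$, $\mu_0=0$, $q\ge1$, $\lambda\le1/2$, $\rho$ small and $r$ large.

**Notation.** We write $z=(x,y)$. The Gaussian density with parameter $\theta$ is $f_\theta$, and $\widehat f_\theta=(1-\lambda)f_\theta+\lambda f_{\theta_0}$. The corresponding laws are $\mathrm P_\theta$ and $\widehat{\mathrm P}_\theta$. The least eigenvalue of a symmetric matrix is $\sigma_{\min}$, and $\succeq$ is the positive semidefinite order. We set

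$$\lambda_q=\lambda\max(q,1)^{-m/2},\qquad \nu=\frac12+\frac{m-1}{p},\qquad a=\nu+\frac4p .$$

Thus $a<1$ exactly when $p>2m+6$, and then $1/(1-a)=2p/(p-2m-6)$.

## 4 Background and Motivation

Unless stated otherwise, $\rho,\lambda\in(0,1)$, $r,q>0$ and $\mu_0\in\mathbb R^m$ are arbitrary.

### 4.1 Mixture CE Method (Ideal Version)

Let $\gamma(\theta)=\sup\{l:\widehat{\mathrm P}_\theta(\mathcal H\ge l)\ge\rho\}$. Let $\Psi(\theta)=(\Psi_1(\theta),\Psi_2(\theta))$ be the mean and covariance of the density proportional to

$$e^{r\mathcal H}\,\mathbb I_{\{\mathcal H\ge\gamma(\theta)\}}\,\widehat f_\theta. \tag{1}$$

The *ideal recursion* is

$$\theta_{n+1}=(1-\alpha_{n+1})\theta_n+\alpha_{n+1}\Psi(\theta_n),\qquad \alpha_n\in[0,1]. \tag{2}$$

### 4.2 The Algorithm CE2-ND

CE2-ND replaces the quantile and the two moments by running estimates $\gamma_t,\xi_t,\Xi_t$, all initialized at zero. Given the past $\mathcal F_t$, it draws $Z_{t+1}\sim\widehat f_{\theta_t}$ and sets

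$$
\begin{aligned}
W_{t+1}&=e^{r\mathcal H(Z_{t+1})}\,\mathbb I_{\{\mathcal H(Z_{t+1})\ge\gamma_t\}},\\
\gamma_{t+1}&=\gamma_t+\beta_{t+1}\big((1-\rho)\mathbb I_{\{\mathcal H(Z_{t+1})\ge\gamma_t\}}-\rho\,\mathbb I_{\{\mathcal H(Z_{t+1})\le\gamma_t\}}\big),\\
\xi_{t+1}&=\xi_t+\beta_{t+1}W_{t+1}(Z_{t+1}-\xi_t),\\
\Xi_{t+1}&=\Xi_t+\beta_{t+1}W_{t+1}\big((Z_{t+1}-\xi_t)(Z_{t+1}-\xi_t)^\top-\Xi_t\big),\\
\theta_{t+1}&=\theta_t+\alpha_{t+1}\big((\xi_t,\Xi_t)-\theta_t\big).
\end{aligned}\tag{3}
$$

We call $Z_{t+1}$ *accepted* if $\mathcal H(Z_{t+1})\ge\gamma_t$, and *rejected* otherwise. In [5], a comparison of thresholds decides whether $\alpha_{t+1}$ equals $\beta_{t+1}$ or $0$. We allow any rule.

**Assumption 1.** The sequence $\beta_t\in(0,1)$ is deterministic and non-increasing, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. The sequence $\alpha_t\in[0,\beta_t]$ is adapted.

This is the step-size condition of [5] together with $\beta_t<1$. Our objectives are nonpositive, so $W_t\in[0,1]$, $\Xi_t\succeq0$, and every $\Sigma_t$ is positive definite.

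## 5 Proposed Objectives

**Assumption 2.** $\mathcal H$ is Borel measurable and, for some $\kappa\ge1$ and $p>2m+6$,

$$\kappa^{-1}\min(G_p,1)\le-\mathcal H\le\kappa G_p .$$

The unique maximizer is $z^*=0$. For even $p$, examples are the polynomial $-G_p$ and the bounded analytic function $-G_p/(1+G_p)$. Both have the origin as their only critical point: $\partial_yG_p=0$ forces $y=|x|^2$, and then $\nabla_xG_p=p|x|^{p-2}x$.

In Sections 5 and 6, Assumption 2 is in force. The positive constants $c,c_0,c_1$ depend only on $m,p,\kappa,\rho,r,\mu_0$ and $\min(q,1)$, and $c$ may change from line to line.

### 5.1 Anatomy of the Obstruction

In the plane, the set $\{\mathcal H\ge-\epsilon\}$ is a tube around a parabola, of width $w\asymp\epsilon^{1/2}$ and length $L\asymp\epsilon^{1/p}$. A Gaussian which puts a fixed mass on it has least variance $O(w^2)$. Exploration samples hit the tube with probability of order $\lambda_q wL$, and they deviate from every straight line by order $L^2$. They therefore contribute variance of order at least $\lambda_qwL^5$ in every direction. For $p>10$ and small $\epsilon$, this is much larger than $w^2$. The next two lemmas make these estimates precise.

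**Lemma 1.** *Suppose that the conditional variance of $y$ given $x$ under $f_\theta$ is at least $s>0$. This holds if $\Sigma\succeq sI$. Then*

$$\widehat{\mathrm P}_\theta\big(\big|y-|x|^2\big|\le w\big)\le w/\sqrt{\min(s,q)} .$$

*Proof.* The conditional variance equals $1/(\Sigma^{-1})_{mm}\ge\sigma_{\min}(\Sigma)$. Under either component of the mixture, the conditional density of $y$ is at most $(2\pi\min(s,q))^{-1/2}$. ∎

Put $\eta(s)=\rho^2\min(s,q,1)/(4\kappa)\le1/4$. If $\mathcal H\ge-\eta(s)$, then $G_p\le\kappa\eta(s)$. Hence

$$\Sigma\succeq sI\quad\Longrightarrow\quad\widehat{\mathrm P}_\theta\big(\mathcal H\ge-\eta(s)\big)\le\rho/2. \tag{4}$$

**Lemma 2.** *Let $|x_0|\le1$, $L,w\in(0,1]$ and $\mathcal B=\{|x-x_0|\le L,\ |y-|x|^2|\le w\}$. For every $\theta$, every unit vector $v$ and every $d\in\mathbb R$,*

$$\widehat{\mathrm P}_\theta\big(Z\in\mathcal B,\ |v^\top Z-d|\ge c_0L^2\big)\ge c_0\lambda_q\,wL^{m-1}.$$

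*Here $c_0$ depends only on $m$, $\mu_0$ and $\min(q,1)$.*

*Proof.* Write $v=(v_x,v_y)$, $x=x_0+LX$ and $y=|x|^2+y'$. For fixed $y'$,

$$Q(X):=L^{-2}(v^\top z-d)=L^{-1}(v_x+2v_yx_0)^\top X+v_y|X|^2+\text{const}.$$

Since $|v_x+2v_yx_0|+3|v_y|\ge1$, the coefficient norm $\|Q\|$ is bounded below. All norms on quadratic polynomials are equivalent. So, on the unit ball, $\max|Q|$ is at least a constant times $\|Q\|$, and the Lipschitz constant of $Q$ is at most a constant times $\|Q\|$. It follows that $|Q|\ge c'$ on a subset of the unit ball of volume at least $c'$, where $c'>0$ depends only on $m$.

Integrate over $|y'|\le w$. The change of variables has Jacobian $L^{m-1}$. Finally, $\mathcal B\subset\{|z|\le6\}$, and there $\widehat f_\theta\ge\lambda f_{\theta_0}$ is at least a constant times $\lambda_q$. ∎

For $\epsilon\in(0,1]$, let $\mathcal B_\epsilon$ be the tube with $x_0=0$ and $w^2=L^p=\epsilon/(2\kappa)$. Then $\mathcal H\ge-\epsilon$ on $\mathcal B_\epsilon$, and

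$$\widehat{\mathrm P}_\theta\big(Z\in\mathcal B_\epsilon,\ |v^\top Z-d|\ge c_1\epsilon^{2/p}\big)\ge c_1\lambda_q\epsilon^\nu. \tag{5}$$

**Proposition 1.** *There is $c\in(0,1]$ such that, with $s_*=(c\lambda_q)^{1/(1-a)}$, the convex set $\{\theta:\Sigma\succeq\min(q,s_*)I\}$ is invariant under $\Psi$. In particular, it contains every iterate of (2).*

*Proof.* Let $\Sigma\succeq sI$. By (4), $\gamma(\theta)\le-\eta(s)$. The weight multiplying $\widehat f_\theta$ in (1) is therefore at least $e^{-r}$ on $\mathcal B_{\eta(s)}$, and it is at most $1$ everywhere. Applying (5) with $d=v^\top\Psi_1(\theta)$ gives

$$v^\top\Psi_2(\theta)v\ge e^{-r}c_1^3\lambda_q\,\eta(s)^a\ge c\lambda_q\min(s,1)^a .$$

The right side is at least $s$ whenever $s\le s_*$. ∎

## 6 Non-Convergence Analysis

Proposition 1 does not by itself settle the stochastic case. The variance is supplied by events whose probability vanishes near $\theta^*$, so a random trajectory might contract fast enough to miss them. We show that the fluctuations of the quantile estimate rule this out. Assumption 1 is in force throughout this section.

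Put $\epsilon_t=-\gamma_t$ and $s_t=\sigma_{\min}(\Sigma_t)$. From (3),

$$\beta_{t+1}\big(\rho-\mathbb I_{\{Z_{t+1}\text{ accepted}\}}\big)\le\epsilon_{t+1}-\epsilon_t\le\rho\beta_{t+1}. \tag{6}$$

Acceptance requires $\epsilon_t\ge0$, so $\epsilon_t\ge-1$ for all $t$. For any events $A_{t+1}\in\mathcal F_{t+1}$, the $L^2$ martingale convergence theorem shows that

$$\sum_t\beta_{t+1}\big(\mathbb I_{A_{t+1}}-\mathrm P(A_{t+1}\mid\mathcal F_t)\big)\quad\text{converges almost surely.} \tag{7}$$

Define the *length* of a set $E$ of times by $|E|_\beta=\sum_{t\in E}\beta_{t+1}$. Divide time into consecutive deterministic blocks $I_k=[t_k,t_{k+1})$ with lengths in $[T,T+1]$, where $T=8/\rho$. For large $k$,

$$\prod_{t\in I_k}(1-\beta_{t+1})\ge\vartheta:=e^{-2(T+1)},$$

and so $s_t\ge\vartheta s_{t_k}$ on $I_k$. Define

$$\eta_k=\eta(\vartheta s_{t_k}),\qquad E_k=\{t\in I_k:\epsilon_t\ge\eta_k\},\qquad E_k'=\{t\in E_k:\epsilon_t\ge\rho\beta_{t+1}\}.$$

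Membership of $t$ in either set is $\mathcal F_t$-measurable.

**Lemma 3.** *Almost surely, $|E_k|_\beta\ge1/2$ and $|E'_k|_\beta\ge\lambda/8$ for all large $k$.*

*Proof.* Suppose first that $\epsilon_{t_{k+1}}>1$. By (6), $\epsilon_t\ge1/4\ge\eta_k$ whenever $|[t,t_{k+1})|_\beta\le3/4$. Hence $|E_k|_\beta\ge3/4-o(1)$.

Suppose instead that $\epsilon_{t_{k+1}}\le1$. By (4), the conditional acceptance probability at $t\in I_k$ is at most $\rho/2+\mathbb I_{\{t\in E_k\}}$. Summing (6) and using (7),

$$2\ge\epsilon_{t_{k+1}}-\epsilon_{t_k}\ge\rho T/2-|E_k|_\beta-o(1)=4-|E_k|_\beta-o(1).$$

This proves the first claim.

Let $F_k$ consist of the times $t\in E_k\setminus E_k'$ at which $Z_{t+1}$ is rejected. For large $k$ and $t\in E_k\setminus E_k'$, we have $\epsilon_t<\rho\beta_{t+1}\le\eta(q)$. By (4) at $\theta_0$, a sample from $f_{\theta_0}$ is then rejected with probability at least $1/2$. So (7) gives

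$$|F_k|_\beta\ge\tfrac\lambda2\,|E_k\setminus E_k'|_\beta-o(1).$$

For $t\in F_k$ we have $\epsilon_{t+1}=\epsilon_t+\rho\beta_{t+1}\ge\max(\eta_k,\rho\beta_{t+2})$. Thus $t+1\in E_k'$ unless $t+1=t_{k+1}$. The differences $\beta_{t+1}-\beta_{t+2}$ are nonnegative and telescope, so $|E_k'|_\beta\ge|F_k|_\beta-2\beta_{t_k+1}$. Therefore $(1+\lambda/2)|E_k'|_\beta\ge\lambda/4-o(1)$, which proves the second claim. ∎

Let $\mathcal T$ be the event that $|\xi_t|=O(t)$. The next proof bounds a least eigenvalue by counting samples with a large projection. This idea comes from the small-ball method of Koltchinskii and Mendelson [10].

**Lemma 4.** *Almost surely on $\mathcal T$, for all large $k$ and all $t\in I_{k+1}$,*

$$\sigma_{\min}(\Xi_t)\ge c\,\lambda_q\,|E_k'|_\beta\,\min(s_{t_k},1)^a .$$

*Proof.* For $t\in I_k$ let $\delta_t=\max(\eta_k,\rho\beta_{t+1})\le1$. For a unit vector $v$ define

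$$Y_t(v)=\beta_{t+1}\delta_t^{-\nu}\ \mathbb I\big\{t\in E_k',\ Z_{t+1}\in\mathcal B_{\delta_t},\ |v^\top(Z_{t+1}-\xi_t)|\ge c_1\delta_t^{2/p}\big\}.$$

By (5), $\mathbb E[Y_t(v)\mid\mathcal F_t]\ge c_1\lambda_q\beta_{t+1}\mathbb I_{\{t\in E_k'\}}$.

*A finite set of directions.* Let $\mathcal D_j=\{t:2^{-j-1}<\beta_{t+1}\le2^{-j}\}$. On $\mathcal D_j$ we have $0\le Y_t(v)\le\bar Y_j:=\rho^{-1}2^{-j(1-\nu)}$. Since $e^{-h}\le1-h/2$ for $h\in[0,1]$,

$$\mathbb E\big[e^{-Y_t(v)/\bar Y_j}\mid\mathcal F_t\big]\le\exp\big(-\mathbb E[Y_t(v)\mid\mathcal F_t]/(2\bar Y_j)\big).$$

Apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-j^2}$,

$$\sum_{t\in I_k\cap\mathcal D_j}Y_t(v)\ge\tfrac12c_1\lambda_q\,|E_k'\cap\mathcal D_j|_\beta-j^2\bar Y_j. \tag{8}$$

Monotonicity gives $t\beta_t^2\le\sum_i\beta_i^2$. Hence $t=O(4^j)$ on $\mathcal D_j$, and only $O(4^j)$ blocks meet $\mathcal D_j$. Fix a $16^{-j}$-net $\mathcal N_j$ of the unit sphere with $O(16^{jm})$ points. By the Borel–Cantelli lemma, almost surely (8) holds for all large $j$, all $k$ and all $v\in\mathcal N_j$.

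*All directions.* Let $v$ be any unit vector, and let $v_j\in\mathcal N_j$ be within $16^{-j}$ of it. Suppose that $t\in I_k\cap\mathcal D_j$ and $Y_t(v_j)>0$. Then $\delta_t\le\epsilon_t$, so $W_{t+1}\ge e^{-r}$. On $\mathcal T$,

$$|(v-v_j)^\top(Z_{t+1}-\xi_t)|=O(4^{-j}),\qquad\text{whereas}\qquad\delta_t^{2/p}\ge\delta_t\ge\rho\,2^{-j-1}.$$

For large $j$, uniformly in $v$, we obtain $|v^\top(Z_{t+1}-\xi_t)|\ge\frac12c_1\delta_t^{2/p}$. Consequently

$$\beta_{t+1}W_{t+1}\big(v^\top(Z_{t+1}-\xi_t)\big)^2\ge c\,\delta_t^a\,Y_t(v_j)\ge c\,\eta_k^a\,Y_t(v_j).$$

This also holds when $Y_t(v_j)=0$.

Now sum (8) over the $j$ for which $\mathcal D_j$ meets $I_k$. The least such $j$ tends to infinity with $k$, and $\sum_jj^2\bar Y_j<\infty$ because $\nu<1$. The total error is therefore $o(1)$, and Lemma 3 allows us to absorb it. For large $k$,

$$\sum_{i\in I_k}\beta_{i+1}W_{i+1}(Z_{i+1}-\xi_i)(Z_{i+1}-\xi_i)^\top\succeq c\,\lambda_q\,\eta_k^a\,|E_k'|_\beta\,I .$$

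For $t\in I_{k+1}$, the recursion (3) shows that $\Xi_t$ dominates $\vartheta^2$ times the left side. ∎

We can now prove the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\rho,\lambda\in(0,1)$, $r,q>0$ and $\mu_0$ be arbitrary. If $\mathcal H=-G_p$, let $\Omega_0$ be the whole sample space. Otherwise, let $\Omega_0$ be the event that $\{\theta_t\}$ is bounded. Almost surely on $\Omega_0$, CE2-ND satisfies:*

1. $\inf_t\sigma_{\min}(\Sigma_t)>0$.
2. *If $\sum_t\alpha_t=\infty$, then*
$$\liminf_{t\to\infty}\sigma_{\min}(\Sigma_t)\ge c\,\lambda_q^{\,2p/(p-2m-6)},$$
*where $c>0$ is deterministic and does not depend on $\lambda$, $\{\beta_t\}$ or $\{\alpha_t\}$.*

*In particular, $\mathrm P(\theta_t\to\theta^*)=0$.*

*Proof.* We first check that $\mathcal T$ holds almost surely on $\Omega_0$. If $\mathcal H=-G_p$, then $|\xi_{t+1}|\le|\xi_t|+\sup_z|z|e^{-rG_p(z)}$, and the supremum is finite. If $\{\theta_t\}$ is bounded, Gaussian tails and the conditional Borel–Cantelli lemma give $|Z_t|\le t$ eventually. This suffices, because $\xi_t$ is a convex combination of $0,Z_1,\dots,Z_t$.

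By concavity of $\sigma_{\min}$,

$$s_{t+1}\ge(1-\alpha_{t+1})s_t+\alpha_{t+1}\sigma_{\min}(\Xi_t). \tag{9}$$

Lemmas 3 and 4 give $c'>0$ and a random $k_0$ such that $\sigma_{\min}(\Xi_t)\ge c'\min(s_{t_k},1)^a$ for $k\ge k_0$ and $t\in I_{k+1}$. Since $a<1$, we can choose $\underline s\in(0,1]$ with

$$\underline s\le\min_{t\le t_{k_0+1}}s_t\qquad\text{and}\qquad c'\underline s^{\,a}\ge\underline s .$$

Induction in (9) gives $s_t\ge\underline s$ for all $t$. This proves the first claim.

The numbers $\eta_k$ are now bounded below, so eventually $E_k'=E_k$ and $|E_k'|_\beta\ge1/2$. Put $l=\liminf_ts_t>0$. If $\sum\alpha_t=\infty$, then (9) and Lemma 4 give

$$l\ge\liminf_t\sigma_{\min}(\Xi_t)\ge c\lambda_q\min(l,1)^a .$$

Thus $l\ge\min\big(1,(c\lambda_q)^{1/(1-a)}\big)$, which proves the second claim. The last assertion follows because a convergent sequence is bounded. ∎

### 6.1 Exegesis of Theorem 1

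In the plane, $-G_{12}/(1+G_{12})$ is bounded and analytic, and its only critical point is its maximizer. No parameter choice covered by Theorem 1 makes CE2-ND converge to $\theta^*$ on it. So the Lyapunov hypothesis of [5] cannot be replaced by smoothness and unimodality.

The proof uses the covariance update only through $\Sigma_{t+1}\succeq(1-\alpha_{t+1})\Sigma_t+\alpha_{t+1}\Xi_t$. Adding the positive semidefinite mean-shift term of [3, 7] therefore does not remove the floor.

The floor also limits the quality of the samples.

**Corollary 1.** *In the setting of Theorem 1, almost surely on $\Omega_0$,*

$$\mathcal H(z^*)-\max_{i\le t}\mathcal H(Z_i)=t^{-1/\nu+o(1)} .$$

*The same formula holds for independent sampling from $f_{\theta_0}$.*

*Proof.* For small $\epsilon$, the set $\{\mathcal H\ge-\epsilon\}$ has volume $O(\epsilon^\nu)$. By Theorem 1, the densities $\widehat f_{\theta_t}$ are uniformly bounded along the trajectory. For each $\delta>0$, the conditional Borel–Cantelli lemma then gives $-\mathcal H(Z_t)>t^{-1/\nu-\delta}$ eventually. Also, almost surely no sample equals $z^*$. This gives the lower bound.

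By (5), for small $\delta>0$, the probability that the first $t$ samples all miss $\{\mathcal H\ge-t^{-1/\nu+\delta}\}$ is at most $\exp(-c_1\lambda_qt^{\nu\delta})$. This is summable, which gives the upper bound. Independent sampling is the case $\alpha_t\equiv0$. ∎

One might still hope that the mean converges. This fails even when it starts at the optimum.

**Proposition 2.** *In the setting of Theorem 1, let $\mathcal H=-G_p$, and let the last coordinate of $\mu_0$ be nonnegative. Almost surely on $\{\sum\alpha_t=\infty\}$, $\mathcal H(\mu_t)$ does not converge to $\mathcal H(z^*)$.*

*Proof.* We use an elementary fact about a real sequence $\zeta_t$. Suppose that $\sum\Delta_t$ converges, that $h>0$, and that for large $t$

$$\zeta_{t+1}\ge\zeta_t+h\beta_{t+1}+\Delta_{t+1}\ \text{ if }\zeta_t\le l,\qquad\quad \zeta_{t+1}\ge l-o(1)\ \text{ if }\zeta_t>l .$$

Then $\liminf\zeta_t\ge l$. Indeed, $\zeta_t>l$ infinitely often, and one sums the first inequality from just after the most recent such time.

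By (4), (6) and (7), this applies to $\epsilon_t$ with $l=\eta(\inf_ts_t)$. So eventually $\epsilon_t\ge\underline\epsilon$ for some random $\underline\epsilon>0$.

Let $w_\epsilon=e^{-rG_p}\mathbb I_{\{G_p\le\epsilon\}}$, and note that $G_p(x,-y)-G_p(x,y)=4y|x|^2$. If $f$ is $f_{\theta_0}$ or a centered Gaussian density, then

$$\int y\,w_\epsilon f\ \ge\ \int_{y>0}y\,\big(w_\epsilon(x,y)-w_\epsilon(x,-y)\big)f(x,y)\,dz\ \ge\ 0 .$$

For $f_{\theta_0}$, this uses $f(x,-y)\le f(x,y)$ for $y>0$. For a centered density, it uses the substitution $z\mapsto-z$. When $f=f_{\theta_0}$ and $\epsilon\ge\underline\epsilon$, the middle integral is at least

$$d:=\int_{\{y>0,\ G_p\le\underline\epsilon\}}y\,e^{-rG_p}\big(1-e^{-4ry|x|^2}\big)f_{\theta_0}\,dz>0 .$$

Suppose that $\mathcal H(\mu_t)\to0$, so that $\mu_t\to0$. Pinsker's inequality gives $\|f_{\theta_t}-f_{(0,\Sigma_t)}\|_1\le|\mu_t|/\sqrt{s_t}\to0$. The functions $y\,w_\epsilon$ are uniformly bounded. Writing $y_{t+1}$ for the last coordinate of $Z_{t+1}$, we obtain

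$$\mathbb E[W_{t+1}y_{t+1}\mid\mathcal F_t]\ge\lambda d/2\qquad\text{for large }t.$$

Apply the elementary fact to the last coordinate of $\xi_t$, with $l=h=\lambda d/4$ and

$$\Delta_{t+1}=\beta_{t+1}\big(W_{t+1}y_{t+1}-\mathbb E[W_{t+1}y_{t+1}\mid\mathcal F_t]\big).$$

These are martingale differences of size $O(\beta_{t+1})$, so their sum converges. The last coordinate of $\xi_t$ thus has lower limit at least $\lambda d/4$. Since $\sum\alpha_t=\infty$, the same holds for $\mu_t$, a contradiction. ∎

## 7 Convergence Analysis in the Plane

We now prove a matching upper bound for the ideal recursion. Throughout this section,

$$m=2,\quad p>4,\quad\mathcal H=-G_p,\quad\mu_0=0,\quad q\ge1,\quad r\ge1,\quad\lambda\in[0,1/2].$$

Constants depend only on $p$ unless stated otherwise. By the symmetry $x\mapsto-x$, every iterate has $\mu=(0,b)$ and $\Sigma=\operatorname{diag}(u,s)$. We write $\theta=(b,u,s)$, so that $\theta_0=(0,q,q)$. We shall construct a convex invariant set and a convex Lyapunov function on it.

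After rescaling, the two components of (1) will be close to two limiting families. In the first, $X$ has density proportional to $e^{-\Phi}$, where

$$\Phi(X)=\tfrac12AX^2+\tfrac12R(X^2-B)^2+U^{p/2}|X|^p .$$

Put $M=\mathbb EX^2$ and $N=\operatorname{Var}(X^2)$. Given $K$ and $R_0$, the parameters range over the compact set

$$\mathcal P_\delta=\big\{A,U\in[0,1],\ \max(A,U)=1,\ 0\le B\le1+\delta,\ 0\le R\le R_0e^{-KU}\big\}.$$

**Lemma 5.** *There is $K>0$ with the following property. For every sufficiently large $R_0$, there are $K_1\ge1$ and $\delta,c_*\in(0,1/2)$ such that, on $\mathcal P_\delta$,*

$$UM<1,\qquad M^2e^{KUM}<R_0N,\qquad R\,(\mathbb EX^4+K_1M^2)<(1-2c_*)(1+K_1R). \tag{10}$$

The proof is in the Appendix.

In the second family, $g_1,g_2\in[0,1]$ satisfy $\max(g_1,g_2)=1$, and $(X,V)$ has density proportional to

$$e^{-g_1(V^2+|X|^p)}\,\mathbb I_{\{g_2(V^2+|X|^p)\le1\}}\ \le\ e^{1-V^2-|X|^p}. \tag{11}$$

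The mean $M_0$ and variance $N_0$ of $X^2$ are positive and continuous in $(g_1,g_2)$. Moreover, $M_0<1$. If $g_2=1$, this follows from $|X|\le1$. If $g_1=1$, the density of $X$ is $e^{-|X|^p}$ times a non-increasing function of $|X|$, so $\mathbb E|X|^p\le1/p$.

Fix the constants of Lemma 5, with $R_0\ge1$ and $R_0\min N_0>e^K$. Put $u_r=r^{-2/p}$ and $\bar u=\min(u,u_r)$. Let $\chi(u)=u^2e^{Ku/u_r}/R_0$ on $[0,u_r]$, continued by its tangent line beyond $u_r$. Define

$$\mathcal K=\{u>0,\ 0\le b\le(1+\delta)\bar u,\ s\ge\chi(u)\},\qquad\Lambda(\theta)=b^2+s+K_1u^2 .$$

The set $\mathcal K$ and the function $\Lambda$ are convex. For large $r$ we have $\chi'\le1$, and hence $\theta_0\in\mathcal K$.

For $\theta\in\mathcal K$, set

$$\epsilon=-\gamma(\theta),\qquad\omega=\min(\epsilon,1/r)^{1/2},\qquad\tau=\omega/\sqrt s,\qquad\varsigma=\bar u^{p/2}/\epsilon .$$

Here $\widehat{\mathrm P}_\theta(G_p\le\epsilon)=\rho$, and $\omega$ is the effective width of the selected tube.

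**Lemma 6.** *For every $\tau_0\in(0,1)$ there is $\rho^*>0$ with the following property. If $\rho\le\rho^*$ and $r$ is large in terms of $p,\tau_0,\rho$, then $\tau\le\tau_0$ and $\varsigma\le\tau_0$ on $\mathcal K$.*

*Proof.* On $\mathcal K$ we have $s\ge\bar u^2/R_0$. Lemma 1 gives $\epsilon\ge\rho^2\min(s,q)\ge\rho^2\bar u^2/R_0$. Thus $\varsigma\le R_0\rho^{-2}u_r^{p/2-2}$, which tends to zero as $r\to\infty$.

If $rs\ge\tau_0^{-2}$, then $\tau\le\tau_0$ by definition. Otherwise $\bar u^2<R_0/(\tau_0^2r)<u_r^2$ for large $r$, because $p>4$. Then $u=\bar u\le\sqrt{R_0s}$, and $u^{p/2}\le R_0su_r^{p/2-2}\le\tau_0^2s/2$ for large $r$. Consider the set

$$\{x^2\le u,\ |y-x^2|\le\tau_0\sqrt s/2\}.$$

On it, $G_p\le\tau_0^2s$ and $|y-b|\le(2\sqrt{R_0}+1)\sqrt s$. Its $\mathrm P_\theta$-probability is therefore at least $c\tau_0$. Taking $\rho^*=c\tau_0/2$ gives $\epsilon\le\tau_0^2s$. ∎

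**Theorem 2.** *Let $m=2$, $p>4$, $\mathcal H=-G_p$ and $\mu_0=0$. There are $\rho^*,c_*,C>0$ depending only on $p$, and for each $\rho\in(0,\rho^*]$ there is $r^*$, such that the following holds. For all $r\ge r^*$, $q\ge1$, $\lambda\in[0,1/2]$ and $\alpha_n\in[0,1]$, the iterates $\theta_n=(b_n,u_n,s_n)$ of (2) satisfy*

$$b_n^2+u_n^2+s_n\le Cq^2\exp\Big(-c_*\sum_{i\le n}\alpha_i\Big)+\begin{cases}0,&4<p\le10,\\ C(\lambda/q)^{2p/(p-10)},&p>10.\end{cases}$$

*Proof.* We choose $\tau_0$ small in terms of $p$, then $\rho^*$ from Lemma 6, and finally $r^*$. Fix $\theta\in\mathcal K$. Let $\theta'=(b',u',s')$ and $\theta''=(b'',u'',s'')$ be the moments of the normalized components of (1) coming from $f_\theta$ and $f_{\theta_0}$, respectively. Let $\phi$ be the relative mass of the second component. Then

$$\Psi(\theta)=(1-\phi)\theta'+\phi\theta''+\big(0,\,0,\,\phi(1-\phi)(b'-b'')^2\big). \tag{12}$$

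Put $g_1=r\omega^2$ and $g_2=\omega^2/\epsilon$, so that $\max(g_1,g_2)=1$.

*Step 1: the current model.* Set $A=\bar u/u$, $U=\bar u/u_r$, $R=\bar u^2/s$ and $B=b/\bar u$. These parameters lie in $\mathcal P_\delta$. In the coordinates $x=\sqrt{\bar u}\,X$, $y=\bar uX^2+\omega V$, the first component has density proportional to

$$\exp\Big(-\tfrac12AX^2-U^{p/2}|X|^p-\tfrac12\big(\sqrt R(X^2-B)+\tau V\big)^2-g_1V^2\Big)\,\mathbb I_{\{g_2V^2+\varsigma|X|^p\le1\}}. \tag{13}$$

This function is at most $e^{2-X^2/2-V^2}$, and its parameters range over a compact set. By dominated convergence, its integral is bounded below and its moments are uniformly continuous in the parameters. At $\tau=\varsigma=0$, the law of $X$ is that of Lemma 5.

The function $h(t)=e^{-t^2/2}$ is 1-Lipschitz. Replacing the factor $h(\sqrt R(X^2-B)+\tau V)$ in (13) by $h(\tau V)$ makes (13) even in $V$. Hence $|\mathbb EV|+|\mathbb E[VX^2]|\le C\sqrt R$.

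Now $y/\bar u=X^2+\tau V/\sqrt R$ and $y/\sqrt s=\sqrt R\,X^2+\tau V$. With $M,N$ evaluated at $(A,U,R,B)$, we obtain, uniformly as $\tau_0\to0$,

$$\frac{u'}{\bar u}=M+o(1),\qquad\frac{b'}{\bar u}=M+o(1),\qquad\frac{s'}{\bar u^2}\ge N-o(1),\qquad\frac{b'^2+s'}{s}=R(M^2+N)+o(1).$$

By compactness, $M$ is bounded below and the inequalities (10) hold with a uniform margin. For small $\tau_0$ we therefore have $u'<u_r$, $0\le b'\le(1+\delta)u'$ and $s'\ge\chi(u')$. Thus

$$\theta'\in\mathcal K,\qquad\Lambda(\theta')\le(1-2c_*)(s+K_1\bar u^2)\le(1-2c_*)\Lambda(\theta). \tag{14}$$

Before normalization, the mass of this component is at least $c\,\omega\sqrt{\bar u/(us)}$.

*Step 2: the initial model.* Put $\ell=\omega^{2/p}$, so that $\ell^2\le u_r$. Use the coordinates $x=\ell X$, $y=\ell^2(X^2+\omega^{1-4/p}V)$. The second component has density proportional to the left side of (11) times $e^{-|z|^2/(2q)}$. As $r\to\infty$ we have $\omega\to0$, and dominated convergence gives, uniformly,

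$$u''=\ell^2(M_0+o(1)),\qquad b''=\ell^2(M_0+o(1)),\qquad s''=\ell^4(N_0+o(1)).$$

Since $M_0<1$ and $R_0N_0>e^K$, for large $r$ we have $\theta''\in\mathcal K$ and $\Lambda(\theta'')\le C\ell^4$. Before normalization, the mass of this component is at most $C\lambda\omega\ell/q$.

*Step 3: the mixture.* The set $\mathcal K$ is convex and is preserved when $s$ is increased. So (12) gives $\Psi(\theta)\in\mathcal K$. The quantities $u$ and $b^2+s$ are linear in the underlying law, so

$$\Lambda(\Psi(\theta))\le(1-\phi)\Lambda(\theta')+\phi\Lambda(\theta'').$$

The two mass estimates give

$$\phi\Lambda(\theta'')\le C\,\frac\lambda q\,\ell^5\sqrt{us/\bar u}.$$

There are three cases.

- If $u>u_r$, then $\ell^5\sqrt{us/\bar u}\le\ell^3u\sqrt s\le u_r^{3/2}\Lambda(\theta)$.
- If $u\le u_r$ and $p\le10$, then $\ell^5\sqrt s\le\omega\sqrt s=\tau s\le\tau_0\Lambda(\theta)$.
- If $u\le u_r$ and $p>10$, then $\ell^5\sqrt s\le s^{5/p+1/2}\le\Lambda(\theta)^a$.

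Put $\Lambda_*=0$ if $p\le10$, and $\Lambda_*=(C\lambda/(c_*q))^{1/(1-a)}$ otherwise. In the third case, use $\Lambda_*^{1-a}\Lambda^a\le\Lambda_*+\Lambda$. For small $\tau_0$ and large $r$, all three cases give $\phi\Lambda(\theta'')\le c_*(\Lambda(\theta)+\Lambda_*)$. Together with (14),

$$\Lambda(\Psi(\theta))\le(1-c_*)\Lambda(\theta)+c_*\Lambda_*. \tag{15}$$

By convexity, every iterate lies in $\mathcal K$, and

$$\Lambda(\theta_{n+1})-\Lambda_*\le(1-c_*\alpha_{n+1})\big(\Lambda(\theta_n)-\Lambda_*\big).$$

Since $\Lambda(\theta_0)\le(1+K_1)q^2$, the theorem follows. ∎

**Corollary 2.** *In the setting of Theorem 2, let $\sum\alpha_n=\infty$. Then $\theta_n\to\theta^*$ if and only if $p\le10$ or $\lambda=0$. If $p>10$ and $\lambda>0$, then*

$$c\,(\lambda/q)^{2p/(p-10)}\le\liminf_n\sigma_{\min}(\Sigma_n)\le\limsup_n\sigma_{\min}(\Sigma_n)\le C\,(\lambda/q)^{2p/(p-10)},$$

*with $c=c(p,\rho,r)>0$. In this case $\Psi$ also has a fixed point with positive definite covariance.*

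*Proof.* The convergence criterion and the bounds follow from Proposition 1 and Theorem 2. For the last claim, consider

$$\mathcal K\cap\{\min(u,s)\ge\min(q,s_*)\}\cap\{\Lambda\le\max(\Lambda(\theta_0),\Lambda_*)\}.$$

This set is compact and convex, and it contains $\theta_0$. It is invariant under $\Psi$ by Proposition 1, Step 3 and (15). The distribution function of $G_p$ under $\widehat{\mathrm P}_\theta$ is jointly continuous and strictly increasing on $(0,\infty)$. Hence $\gamma$ and $\Psi$ are continuous on this set, and Brouwer's theorem applies. ∎

Nondegenerate stationary points thus exist for arbitrarily large $q$ and $r$. This is contrary to the step in the proof of [5, Theorem 1] which identifies $\theta^*$ as the only stationary point before the Lyapunov hypothesis is used.

## 8 Illustration: The Rosenbrock Function

The Hessian of $G_p$ is singular at the optimum. For given parameters, the same mechanism also acts on the Rosenbrock function, whose maximum is nondegenerate, provided its ridge is steep enough.

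**Proposition 3.** *Let $\mathcal H(x,y)=-h(y-x^2)^2-(1-x)^2$, $\lambda\in(0,1)$ and $r,q\ge1$. There is $C=C(\rho,\mu_0)$ such that, if $h\ge Cr^4q^2/\lambda^2$, every iterate of (2) satisfies $\Sigma_n\succeq4(\rho^2rh)^{-1}I$.*

*Proof.* Let $s=4/(\rho^2rh)$, which is at most $1$ for large $C$. Suppose that $\Sigma\succeq sI$. Lemma 1 gives $\widehat{\mathrm P}_\theta(\mathcal H\ge-1/r)\le\rho/2$, so $\gamma(\theta)\le-1/r$. Apply Lemma 2 with $x_0=1$, $L=(2r)^{-1/2}$ and $w=(2rh)^{-1/2}$. The weight in (1) is at least $e^{-1}$ on this tube, so

$$\sigma_{\min}(\Psi_2(\theta))\ge e^{-1}c_0^3\,\frac\lambda q\,wL^5=\frac{c_0^3\,\lambda}{8e\,q\,r^3\sqrt h}\ge s$$

for large $C$. The claim follows by induction. ∎

## 9 Conclusion

With a constant mixing weight, CE2-ND cannot be tuned to converge on all analytic objectives with a single critical point. On a sufficiently thin curved ridge, the exploration samples maintain a positive variance in every direction. For the planar ideal recursion in the setting of Theorem 2, we determined the critical exponent $p=10$ and the order of the floor, and showed that removing the mixture restores convergence. The floor is small for $p$ near $10$, and its exponent in $\lambda/q$ decreases to $2$ as $p$ grows.

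Our upper bound uses exact expectations and a symmetric start. We have not proved convergence of the stochastic algorithm for $p\le10$, or optimality of the threshold $2m+6$ for $m\ge3$. Our results also do not cover mixing weights that tend to zero, which most of the experiments in [5] use.

## Appendix: Proof of Lemma 5

The moments of $X$ are continuous in the parameters. By compactness, it suffices to prove (10) on $\mathcal P_0$ with $c_*=0$. Put $D=U^{p/2}\,\mathbb E|X|^p$. Jensen's inequality gives $D\ge(UM)^{p/2}$.

*Choice of $K$.* On $\{|X|>1\}$, the density of $X$ is $e^{-X^2/2}$ (if $A=1$) or $e^{-|X|^p}$ (if $U=1$), multiplied by a non-increasing function of $|X|$. Hence $\mathbb E|X|^p\le C_p$, uniformly in all parameters, including $R\ge0$. Set $K=p(p-2)C_p/4$, so that $p(p-2)D/4\le KU$.

*Two moment relations.* Integration by parts gives $\mathbb E[(X\Phi'-1)h]=\mathbb E[Xh']$ for $h=1$, $h=X^2$ and $h=X\Phi'$. The first choice yields

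$$AM+2RN+2RM(M-B)+pD=1. \tag{16}$$

The other two, combined with (16), yield

$$\operatorname{Cov}(X\Phi',X^2)=2M,\qquad\operatorname{Var}(X\Phi')=2+4R(M^2+N)+p(p-2)D .$$

The Cauchy–Schwarz inequality, used as in the Cramér–Rao bound, gives

$$R':=M^2/N\le\tfrac12+RM^2+RN+KU. \tag{17}$$

*First inequality.* If $M\ge1$, then $M\ge B$, and (16) gives $1\ge AM+2RN+pU^{p/2}$. This forces $A=M=1$ and $R=U=0$. So $M\le1$, with equality only when $R=U=0$. In particular, $UM<1$.

*Second inequality.* Suppose that it fails at some point of $\mathcal P_0$ along a sequence $R_0\to\infty$. At these points,

$$R'\ge R_0e^{-KUM}\ge Re^{KU(1-M)}\ge R. \tag{18}$$

Thus $R'\to\infty$ and $RN=RM^2/R'\le1$. By (17), $R\le R'\le RM^2+O(1)$. It follows that $R\to\infty$, $M\to1$, $R/R'\to1$ and $RN\to1$.

Since $\max(A,U)=1$, we have $AM+pD\ge M^{p/2}=1-o(1)$. So (16) gives

$$2RM(1-M)\ge2RM(B-M)=2RN+AM+pD-1\ge2-o(1).$$

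Hence $R(1-M)\ge1-o(1)$. Now (17) gives

$$R'-R\le\tfrac12+RN-R(1-M)(1+M)+KU\le KU-\tfrac12+o(1),$$

whereas (18) gives $R'-R\ge KU\,R(1-M)\ge KU-o(1)$. This is a contradiction.

*Third inequality.* Fix $R_0$, and let $J=\max_{\mathcal P_0}\mathbb EX^4$. If $R\le1/(2J)$, then $R(\mathbb EX^4+K_1M^2)\le\frac12+K_1R$ for every $K_1\ge1$. On the compact set where $R\ge1/(2J)$, we have $M\le M_1$ for some $M_1<1$. It suffices to choose $K_1\ge1$ with $J+K_1M_1^2\le K_1$. ∎
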